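\documentclass[12pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\title{Shared Segments Do Not Explain the Rank of\\ Directed Shortest-Path Routing Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand\G{\mathcal{G}}
\newcommand\calS{\mathcal{S}}
\newcommand\Z{\mathbf{Z}}
\newcommand\eps{\varepsilon}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator\mspe{MSPE}
\DeclareMathOperator\rank{Rank}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\maketitle

\begin{abstract}
The delays on all routes of a network can be recovered from as many path measurements as the rank of its routing matrix, and this rank is often small. The natural explanation is that the routes are assembled from a small stock of shared segments. We show that this explanation can fail by a polynomial factor. We construct directed networks with $n_e$ links, and unique shortest paths between all pairs of end hosts, whose routing matrices have rank $O(n_e^{31/32})$, although $(1-o(1))n_e$ segments are needed to assemble the routes. The same lower bound holds for every exact linear scheme that avoids subtraction, and for every fixed set of probe paths that determines all bottleneck bandwidths.

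For undirected networks, with unique shortest paths between selected pairs, we obtain a smaller gap: a factor $\Omega(\log r)$ at rank $r$. In the other direction, we show that the explanation becomes correct once a fixed tolerance $\eps$ is allowed. Under any consistent routing of rank $r$, including any routing by unique shortest paths, $O_\eps(r\log r)$ segments make up all but an $\eps$ fraction of every route.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

An operator who wants the delay or loss rate of every route between a set of end hosts does not have to measure every route. These metrics add along paths (loss after taking logarithms), so it is enough to measure routes that form a basis for the rows of the routing matrix \cite{shavitt,chen03}. Chen and colleagues \cite{chen04} found the rank of this matrix to be close to linear in the number of hosts, and attributed this to the overlap of routes in the network core. Chua, Kolaczyk and Crovella \cite{ckc} observed that the effective rank is smaller still, and built their method of network kriging on that observation. They bounded the spectrum in terms of link betweenness, and left open both the cause of low effective rank and the extension to non-linear metrics.

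The appeal to overlap has a natural precise form. If every route is a concatenation of segments taken from a common stock of size $k$, then the rank is at most $k$. The converse would say that low rank arises only in this way, up to small factors. This matters in practice, since measured segments also determine non-additive metrics such as bottleneck bandwidth. Shared segments have been used for this purpose in overlay probing \cite{tang}, and stocks of them are studied in trajectory analysis under the name of pathlet dictionaries \cite{pathlet}.

For arbitrary zero--one matrices, the number of all-ones submatrices needed to cover the ones can be superpolynomial in the rank \cite{goos}; see \cite{parnas} for a survey. Such examples do not settle the question for routing, because unique shortest paths are far more constrained. Two of them that visit the same two links in the same order agree in between. This property has strong algebraic consequences, for example for discrepancy \cite{discrepancy}. In the extreme case where two rows share at most one column, the factorization norm has a purely combinatorial description \cite{bht}. The easy direction, from segments to singular values, has recently been used in \cite{lin}. We know of no earlier result that decides the converse for the exact rank of shortest-path matrices.

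In this paper we show that the converse is false. There are directed networks in which linear algebra saves a polynomial factor over measuring every link, while segments save only a vanishing fraction. We also show that the whole discrepancy lies in an arbitrarily small fixed fraction of each route. Section~\ref{sec:counts} defines the quantities being compared. Section~\ref{sec:cancellation} gives the separations for directed and undirected networks, and Section~\ref{sec:tolerance} gives the approximate converse. Section~\ref{sec:discussion} lists what remains open. All proofs are in the appendices.

\section{Routing Matrices: Rank versus Segments}
\label{sec:counts}

\subsection{Background}

Let $\G$ be a network with $n_e$ links and a given set of \emph{routes}. Each route is a simple path, viewed as a sequence of at most $D$ links. The routing matrix $G$ has a row for each route and a column for each link, with $G_{p,e}=1$ if $e$ lies on $p$ and $G_{p,e}=0$ otherwise. An additive metric with link values $x$ has route values $y=Gx$.

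A \emph{segment} is a nonempty run of consecutive links of a route. The routing is \emph{consistent} if, for each ordered pair of links $(e,f)$, at most one segment begins with $e$ and ends with $f$. Unique shortest paths are consistent, in both directed and undirected networks, because their subpaths are again unique shortest paths.

\subsection{Three Measurement Counts}

We compare the following numbers.
\begin{itemize}
\item The rank $r=\rank(G)$ is the least number of linear measurements of $x$ that determine $y$. They can be taken on routes.
\item The nonnegative rank $r_+$ is the least $k$ such that $G=AM$, where $M$ has $k$ rows and both factors are nonnegative. Here any nonnegative combination of link values may be measured, but subtraction is not allowed.
\item The \emph{segment number} $s$ is the least size of a set of segments such that every route is the union of the members it contains. Overlaps are allowed.
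\end{itemize}
A scheme that measures segments and adds them up needs at least $\max\{r_+,s\}$ measurements. The number $s$ also describes the cost of monitoring a bottleneck metric, whose value on a path $p$ is $\min_{e\in p}x_e$.

\begin{proposition}
\label{prop:basic}
The least size of a fixed set of paths in $\G$ whose bottleneck values determine those of all routes, for every $x$, is $s$. If the routing is consistent, then
\begin{equation}
\label{eq:upper}
\max\{r_+,s\}\le \min\{Dr,\ r^2\}.
\end{equation}
\end{proposition}

The short argument is in Appendix~\ref{app:basic}. Our question is whether the right side of \eqref{eq:upper} can be replaced by something close to $r$.

\section{Low Rank by Cancellation}
\label{sec:cancellation}

\subsection{Directed Networks}

Our main result is set in the usual overlay model. The network is directed, and the routes join all ordered pairs of hosts.

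\begin{theorem}
\label{thm:directed}
For every integer $m\ge2$ there is a strongly connected directed network, with positive link weights and $m^{31}$ hosts, in which every ordered pair of hosts is joined by a unique shortest path. These routes have at most $3m^3$ links, and
\begin{equation}
\label{eq:main}
n_e=m^{32}+O(m^{31}),\qquad r=O(m^{31}),\qquad \min\{r_+,s\}\ge m^{32}.
\end{equation}
\end{theorem}

Appendix~\ref{app:directed} contains the proof. The rank here is linear in the number of hosts, as it would be in a tree. Nevertheless $r_+$ and $s$ are $\Omega(r^{32/31})$ and $\Omega(D^{1/3}r)$, so a polynomial loss is unavoidable in both bounds of \eqref{eq:upper}. By Proposition~\ref{prop:basic}, exact monitoring of bandwidth with fixed probes is polynomially more expensive on these networks than exact monitoring of delay. This is so even if the bandwidth probes may follow arbitrary paths between arbitrary nodes.

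\subsection{Shared Omissions}

The construction rests on the following observation. A path that goes almost all the way around a one-way loop $\Lambda$, omitting only the link $a$, has incidence vector $\mathbf 1_\Lambda-\mathbf 1_a$. If connecting links are ignored, a route that does this in $m$ successive loops has the vector
\begin{equation}
\label{eq:cancel}
\sum_{b=1}^m \mathbf 1_{\Lambda_b}\;-\;\sum_{b=1}^m \mathbf 1_{a_b}.
\end{equation}
Each loop is long and serves many routes, so the first sum ranges over a space of small dimension. We arrange the routes in groups of $m$ that omit the same links $a_1,\dots,a_m$ but use different loops. The second sum then costs only one dimension per group. What a group shares is a set of links that none of its members traverses, and no segment can take advantage of that.

The work lies in making these routes unique shortest paths, while keeping the connecting links and the other host pairs from raising the rank. We use several known devices. The loops form a weighted version of the cycle packings of Ruzsa and Szemer\'edi \cite{rs}, with squared slopes as weights as in \cite{bh}. They are combined by variants of the alternation product of Hesse \cite{hesse} and the obstacle product of Abboud and Bodwin \cite{ab}. Sets of the form ``line minus a point'' are also familiar as disjoint recovery sets in coding theory \cite{pir}.

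\subsection{Undirected Networks}

A shortest path in an undirected network cannot go more than halfway around a loop, so \eqref{eq:cancel} is not available. A weaker cancellation survives. Sliding a window along a path drops one piece and gains another, and the rank counts only their difference. This can be made to double the ratio $s/r$, and the step can be repeated. It resembles the cancellation at conjugate points in the geodesic X-ray transform \cite{msu}.

\begin{theorem}
\label{thm:undirected}
For every integer $\ell\ge1$ there is an undirected network with positive weights, and a set of routes that are unique shortest paths, such that
\[
\min\{r_+,s\}\ge 2^\ell r/6,\qquad \log r=O(2^\ell),\qquad \log D=O(\ell^2).
\]
\end{theorem}

We prove this in Appendix~\ref{app:undirected}. The gap is $\Omega(\log r)$, and it is also $2^{\Omega(\sqrt{\log D})}$, which exceeds every power of $\log D$. Unlike Theorem~\ref{thm:directed}, this result concerns selected pairs of hosts and does not give a polynomial gap.

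\section{Prediction from Segments within a Tolerance}
\label{sec:tolerance}

We turn to approximate prediction. Suppose the link values are uncorrelated, with known means and with variances $v_e>0$. Write $v(U)=\sum_{e\in U}v_e$ for a set of links $U$. If we measure some disjoint segments of a route $p$, we can predict $y_p$ by adding the measurements to the means of the remaining links. The mean-squared prediction error (MSPE) is then the total variance of those remaining links. This simple rule competes with kriging on every route at once.

\begin{theorem}
\label{thm:approx}
Let the routing be consistent, let $0<\eps<1$, and fix any $k\ge1$ linear measurements of the uncorrelated link values. Let $\mspe(p)$ be the error of the best linear predictor of $y_p$ from these measurements. There is a set $\calS$ of at most
\[
C\eps^{-6}\,k\log(2k/\eps)
\]
segments, with $C$ an absolute constant, such that every route $p$ contains disjoint members of $\calS$ that leave uncovered a variance of at most $\mspe(p)+\eps\,v(p)$.
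\end{theorem}

The proof is in Appendix~\ref{app:approx}. It reads a fractional cover off the squared entries of the kriging projection, and rounds this cover along a randomized search tree in the sense of \cite{treap}.

Take unit variances and measure a basis of routes, so that $k=r$ and $\mspe(p)=0$. Then $O_\eps(r\log 2r)$ segments cover all but an $\eps$ fraction of the links of every route. If link bandwidths are exchangeable, a bottleneck link of a route (with ties broken at random) is uniformly distributed along it. The same segments therefore give the exact bottleneck value of each route with probability at least $1-\eps$.

Theorem~\ref{thm:directed} shows that the dependence on $1/\eps$ must be polynomial, even when kriging is exact. With $\eps=1/(4m^3)$ every link must be covered. This requires $\Omega(\eps^{-1/3}r)$ segments, while $\log(2r/\eps)=O(\log(1/\eps))$.

\section{Discussion}
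\label{sec:discussion}

Rank and effective rank can have different causes. At a fixed relative tolerance, and for uncorrelated links, whatever kriging achieves under consistent routing can be achieved by shared segments at a logarithmic cost. Exact recovery can draw on cancellation as well, and in directed networks this can be worth a polynomial factor.

Several questions remain. The worst-case exponent of $s$ as a function of $r$ lies between $32/31$ and $2$, and we have not tried to optimize the construction. We do not know whether undirected unique shortest paths admit a polynomial gap. Our lower bound for bottleneck metrics concerns probes fixed in advance and does not address adaptive probing. Finally, the examples are worst-case constructions, and it would be useful to learn how much of the rank deficiency of operational networks is due to cancellation.

\appendices

\section{Proof of Proposition~\ref{prop:basic}.}
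\label{app:basic}

If each route is a union of probe paths, its bottleneck value is the minimum of theirs. Conversely, suppose a link $e$ of a route $p$ lies on no probe contained in $p$. Give the links of $p$ the value $1$ and all other links the value $0$. Changing $x_e$ to $0$ changes the value of $p$ and that of no probe. So every route must be the union of the probes it contains, and a path contained in a route is a segment.

For \eqref{eq:upper}, note that every link used by some route is used by one of $r$ basis routes. There are thus at most $Dr$ such links, and measuring them all suffices. Next fix $r$ links whose columns span the column space of $G$. A row is determined by its entries in these columns, and they are not all zero. By consistency, these entries are determined by the first and last of the $r$ links that the route traverses. Hence $G$ has at most $r^2$ distinct rows, and measuring these suffices.

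\section{Proof of Theorem~\ref{thm:directed}.}
\label{app:directed}

\subsection{Ring Graphs}

For integers $q,H\ge2$, put $c_t=1$ for $0\le t<q-1$ and $c_{q-1}=1-q$. The directed graph $R(q,H)$ has nodes $(t,\xi)\in\Z_q\times\Z_{qH}$. For each \emph{slope} $\eta\in\{0,\dots,H-1\}$ there is a link
\[
(t,\xi)\to(t+1,\xi+c_t\eta)\qquad\text{of cost } c_t\eta^2 .
\]
Since $\sum_t c_t=0$, following one slope for $q$ steps gives a cycle of cost zero, which we call a \emph{ring}. Every link lies on exactly one ring.

\begin{lemma}
\label{lem:ring}
A closed walk of length $q$ in $R(q,H)$ that is not a ring has cost at least $1$. Two distinct rings share at most one node.
\end{lemma}

\begin{IEEEproof}
Let the walk use slope $\eta_t$ at step $t$, and put $\eta=\eta_{q-1}$. The integer $\sum_{t<q-1}(\eta_t-\eta)$ is divisible by $qH$ and has absolute value below $qH$, so it is zero. The cost is therefore
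\[
\sum_{t<q-1}(\eta_t^2-\eta^2)=\sum_{t<q-1}(\eta_t-\eta)^2 ,
\]
which proves the first claim. A ring consists of the nodes $(t,\xi+t\eta)$ with $0\le t<q$. If two rings meet at $t\ne t'$, then $qH$ divides $(t-t')(\eta-\eta')$. Thus $\eta=\eta'$ and the rings coincide.
\end{IEEEproof}

\subsection{The Cell}

Put $q=m^2$. The \emph{cell} is a directed graph that alternates steps of $R(q,q)$ with steps of $R(q,m)$. For each $(t,\xi,\zeta)\in\Z_q\times\Z_{q^2}\times\Z_{qm}$ it has a \emph{tail} $(t,\xi,\zeta)^-$ and a \emph{head} $(t,\xi,\zeta)^+$. There are $N=m^9$ tails and $N$ heads, joined as follows.
\begin{itemize}
\item For $0\le\eta<q$ there is a \emph{trunk} link $(t,\xi,\zeta)^-\to(t,\xi+c_t\eta,\zeta)^+$ of cost $c_t\eta^2$.
\item For each \emph{lane} $i\in\{0,\dots,m-1\}$ there is a two-link path from $(t,\xi,\zeta)^+$ to $(t+1,\xi,\zeta+c_ti)^-$, with costs $c_ti^2$ and $0$. It has its own middle node, called a \emph{gate}.
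\end{itemize}
The cell has $m^{11}$ trunks and $2m^{10}$ other links. A trunk is determined by its tail and head.

Keeping $\eta$ and $i$ fixed gives a cycle of $3q$ links, $q$ of them trunks, which we call a \emph{loop}. Each trunk lies on exactly one loop of each lane, so there are $m^{10}$ loops. Two distinct loops share at most one trunk. Indeed, if they shared two, their projections to both ring graphs would coincide by Lemma~\ref{lem:ring}.

Let the weight $w$ of a link be its cost plus $K=3q^3$. Every weight is at least $2K/3$, and the length of every closed walk is a multiple of $3q$. A closed walk with at least $6q$ links weighs at least $4qK$. One with $3q$ links projects to closed walks of length $q$ in the two ring graphs, and its cost is the sum of theirs. Lemma~\ref{lem:ring} now gives the following property.
\begin{itemize}
\item[(P)] Every nonempty closed walk in the cell weighs at least $3qK$, with equality only for loops.
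\end{itemize}

\subsection{The Principal Routes}

Number the tails, and also the heads, from $0$ to $N-1$. For a head $\beta$, let $\mathrm{in}(\beta,i)$ be the gate of lane $i$ just after $\beta$. For a tail $\alpha$, let $\mathrm{out}(\alpha,i)$ be the gate of lane $i$ just before $\alpha$.

Take a copy $(b,z)$ of the cell for each \emph{stage} $b=1,\dots,m$ and each $z\in\Z_{mN}^2$. There are $m^{20}$ values of $z$, and so $m^{21}$ cells. Add \emph{junction} nodes $[b,z,i]$ for $0\le b\le m$, all $z$ and all lanes $i$. With $K'=3qKm$, add for every stage $b$ and all $z,i,\alpha,\beta$ the connecting links
\begin{align*}
[b-1,z,i]&\to \mathrm{in}(\beta,i)\text{ of cell }(b,z+(\beta,0)),
 &&\text{weight } K'\beta^2+w(\beta\to\mathrm{in}(\beta,i)),\\
\mathrm{out}(\alpha,i)\text{ of cell }(b,z)&\to[b,z+(0,\alpha),i],
 &&\text{weight } K'\alpha^2+w(\mathrm{out}(\alpha,i)\to\alpha).
\end{align*}
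There are $2m^{10}$ of these per cell. So far the network has $m^{32}$ trunks, $4m^{31}$ other links and $m^{31}$ loops.

Fix $z$, a lane $i$, and a trunk $a$ of the cell with tail $\alpha$ and head $\beta$. The \emph{principal route} $p(z,a,i)$ starts at $[0,z,i]$. In stage $b$ it enters the cell
\begin{equation}
\label{eq:cells}
\bigl(b,\ z+(b\beta,(b-1)\alpha)\bigr)
\end{equation}
at $\mathrm{in}(\beta,i)$, follows the lane-$i$ loop of $a$ as far as $\mathrm{out}(\alpha,i)$, and leaves. It thus traverses every trunk of that loop except $a$. It ends at $[m,z+m(\beta,\alpha),i]$. There are $m^{32}$ principal routes, and $p(z,a,i)$ weighs
\begin{equation}
\label{eq:weight}
K'm(\alpha^2+\beta^2)+m\,(3qK-w(a)).
\end{equation}

We claim that it is the unique shortest path between its ends. A competing path crosses each stage once, using connecting links labeled $\beta_b$ and $\alpha_b$. The sums $\sum_b\beta_b$ and $m\beta$ are congruent modulo $mN$ and lie in $[0,mN)$, so they are equal. Likewise $\sum_b\alpha_b=m\alpha$. Hence
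\[
\sum_b(\alpha_b^2+\beta_b^2)=m(\alpha^2+\beta^2)+\sum_b\bigl((\alpha_b-\alpha)^2+(\beta_b-\beta)^2\bigr).
\]
The second term of \eqref{eq:weight} is less than $K'$, so a competitor that is no heavier has $\alpha_b=\alpha$ and $\beta_b=\beta$ for all $b$.

In each cell, such a competitor goes from some $\mathrm{in}(\beta,j)$ to some $\mathrm{out}(\alpha,j')$. Appending $\mathrm{out}(\alpha,j')\to\alpha\to\beta\to\mathrm{in}(\beta,j)$ gives a closed walk. The weights of the first and last appended links are already included in the connecting links. By (P), the stage therefore contributes at least $K'(\alpha^2+\beta^2)+3qK-w(a)$. Equality requires that $j'=j$ and that the path follow the lane-$j$ loop of $a$. The competitor starts in lane $i$, so it equals $p(z,a,i)$.

\subsection{The Hosts}

For all $z$, $i$ and heads $\beta$, add a \emph{source} $(z,i,\beta)$ with a unit-weight link to $[0,z,i]$. Its \emph{key} is $(z+(m\beta,0),i)$. For all $z$, $i$ and tails $\alpha$, add a \emph{sink} $(z,i,\alpha)$ with a unit-weight link from $[m,z,i]$. Its key is $(z-(0,m\alpha),i)$. Call a source and a sink \emph{matched} if their keys agree and the cell has a trunk from $\alpha$ to $\beta$. Matched pairs correspond one-to-one to principal routes, and we extend those routes to the source and sink.

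Next we add a bypass that connects exactly the unmatched source--sink pairs. Write the keys as binary strings of length $O(\log m)$.
\begin{itemize}
\item For each bit position and bit value, add a relay node. It has links from the sources whose keys have that value there, and links to the sinks whose keys have the opposite value.
\item For each $\beta$ add a relay with links from the sources labeled $\beta$, and for each $\alpha$ a relay with links to the sinks labeled $\alpha$. Join the first to the second whenever there is no trunk from $\alpha$ to $\beta$.
\end{itemize}
There are $2m^{30}$ sources and sinks, so the bypass has $O(m^{30}\log m)$ links. Give them weights in $(0,1)$ with distinct subset sums. A bypass path has at most three links and is lighter than any path through the stages.

The hosts are the sources, the sinks, and enough new nodes to bring their number to $m^{31}$. Add a hub with a link to and from every host, each heavier than all non-hub links together.

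A path between hosts that avoids the hub goes from a source to a sink, either through the stages or through the bypass. So a matched pair is routed on its principal route, an unmatched source--sink pair on its lightest bypass path, and every other pair on two hub links. In each case the shortest path is unique, and it has at most $m(3q-1)+2\le3m^3$ links. After deleting nodes and links that lie on no route, the network is strongly connected. All trunks remain, and the other links number $O(m^{31})$.

\subsection{The Rank}

Only principal routes use trunks. On the trunk columns, the row of $p(z,a,i)$ has the form \eqref{eq:cancel}, where $a_b$ is the copy of $a$ in the cell \eqref{eq:cells}. The first sum lies in the span of $m^{31}$ loop vectors. The second does not depend on $i$, so it takes at most $m^{31}$ values. The trunk columns therefore have rank at most $2m^{31}$. There are $O(m^{31})$ other columns, and hence $r=O(m^{31})$.

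\subsection{The Lower Bounds}

\begin{lemma}
\label{lem:overlap}
If two distinct principal routes share at least two trunks, then all their common trunks lie in one stage, and in that stage they follow the same loop.
\end{lemma}

\begin{IEEEproof}
Suppose $p(z,a,i)$ and $p(z',a',i')$ share trunks in two stages $b\ne b'$. By \eqref{eq:cells}, $mN$ divides both $(b-b')(\beta-\beta')$ and $(b-b')(\alpha-\alpha')$. Thus $a=a'$ and $z=z'$, so $i\ne i'$. In every cell the two routes then follow distinct loops whose only common trunk is $a$, which both omit. This is a contradiction. The common trunks therefore lie in one stage, and two trunks lie on at most one loop.
\end{IEEEproof}

To bound $s$, let $e_p$ be the first trunk that $p=p(z,a,i)$ traverses in stage $i+1$. The link $e_p$ determines $p$: its stage gives the lane, the preceding trunk on the loop of that lane gives $a$, and \eqref{eq:cells} gives $z$. Suppose one segment lies in two distinct principal routes $p,p'$ and contains both $e_p$ and $e_{p'}$. By Lemma~\ref{lem:overlap} these two trunks lie in the same stage. Then $e_p$ comes before $e_{p'}$ on $p$ and after it on $p'$, which is impossible within a common segment. Each principal route therefore needs its own segment to cover $e_p$, and $s\ge m^{32}$.

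To bound $r_+$, restrict $G$ to the principal routes and the trunks. Each loop is followed by $q$ routes, one for each omitted trunk. These routes and the $q$ trunks of the loop form its \emph{block}. The block is the all-ones matrix minus the identity, and has rank $q$. Every row and every column belongs to $m$ blocks. Every nonzero entry belongs to exactly one, since a route follows one loop in each stage.

Write the restricted matrix as a sum of nonnegative rank-one terms. The support of each term is an all-ones submatrix. Say that $k_1$ terms are supported in a single row or column, and that $k_2$ are not. By Lemma~\ref{lem:overlap}, each term of the second kind is supported in one block. Delete one row or column for each term of the first kind, so that these terms vanish. A block that loses $d$ rows and columns in total keeps rank at least $q-d$, and so it contains at least $q-d$ terms of the second kind. Summing over the $m^{31}$ blocks gives
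\[
k_2\ge q\,m^{31}-mk_1=m^{33}-mk_1 .
\]
Hence $k_1+k_2\ge m^{32}$, which completes the proof of \eqref{eq:main}.

\section{Proof of Theorem~\ref{thm:undirected}.}
\label{app:undirected}

A \emph{layered system} is a directed graph with layers $0,\dots,L$, whose links join consecutive layers and have real costs. Some links are \emph{marked}. There are $n$ routes from layer $0$ to layer $L$, each the unique cheapest path between its ends. Each route $p$ contains a marked \emph{witness} link $e_p$, and no two distinct routes contain each other's witnesses. We write $\rho n$ for the rank of the marked columns.

\subsection{Doubling}

Given a layered system and $q\ge2$, we construct another with
\begin{equation}
\label{eq:double}
n'=4q^2n^2,\qquad L'+1=2q(L+1),\qquad \rho'\le\rho/2+1/q .
\end{equation}
Identify the slopes of $R=R(q,2n)$ with the pairs $(p,i)$, where $p$ is an old route and $i\in\{0,1\}$. For $0\le j<2q$ and $\xi\in\Z_{2qn}$, take a copy $C(j,\xi)$ of the old system. For $j<2q-1$ and each link of $R$ from $(j\bmod q,\xi)$ to a node with position $\xi'$, of slope $(p,i)$, add an unmarked connector from the end of $p$ in $C(j,\xi)$ to the start of $p$ in $C(j+1,\xi')$. Its cost is the cost in $R$, multiplied by a constant larger than twice the total absolute cost of all links inside the copies.

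For each ring of slope $(p,i)$ and each $t\in\{i,\dots,q-1+i\}$, a new route follows that ring through the copies with $j=t,\dots,t+q-1$, using $p$ in each. There are $4qn^2$ rings, which gives $n'$.

The connectors of any path with the same ends project to a walk of length $q-1$ in $R$. The remaining link of the ring closes this walk. By Lemma~\ref{lem:ring}, a cheapest path uses the connectors of the ring, and then it uses $p$ in each copy. So each new route is uniquely cheapest. We extend it to the first and last layers by unmarked paths of its own.

On the marked links, consecutive routes of one ring differ by the vector of $p$ in $C(t+q,\xi)$ minus the vector of $p$ in $C(t,\xi)$. For each of the $2q^2n$ nodes $(t,\xi)$ of $R$, these differences span at most $\rho n$ dimensions. Adding one route per ring, the marked rank is at most $2q^2n^2\rho+4qn^2$, as \eqref{eq:double} requires.

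The witness of a new route is $e_p$ in its first copy if $i=0$, and $e_p$ in its last copy if $i=1$. That copy has $j<q$ in the first case and $j\ge q$ in the second. Suppose two routes contain each other's witnesses. If the witnesses lie in the same copy, the routes have the same $i$ and $t$, and the old witness property gives the same $p$. They are then equal. If the witnesses lie in different copies, both routes pass through two common nodes of $R$, so they follow the same ring. But of two routes on one ring, the later misses the first copy of the earlier, and the earlier misses the last copy of the later. This case is therefore impossible.

Start from a single marked link, and apply \eqref{eq:double} with $q=4,4^2,\dots,4^\ell$. The result has
\[
\rho\le2^{-\ell}\Bigl(1+\sum_{j\ge1}2^{-j}\Bigr)=2^{1-\ell},\qquad
\log n=O(2^\ell),\qquad \log L=O(\ell^2).
\]

\subsection{Pooling the Unmarked Links}

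Delete links that lie on no route, so that at most $H=nL$ remain. Give each node a position in $\Z_{LH}^2$. Replace a marked link by links that shift the position by $\eta$, for each $\eta\in\{0,\dots,H-1\}^2$, at an extra cost of $\eta_1^2+\eta_2^2$. Subdivide each unmarked link, giving its middle node a position as well. Its first half shifts the position by any $(\eta_1,0)$ at extra cost $\eta_1^2$, and its second half by any $(0,\eta_2)$ at extra cost $\eta_2^2$.

For each old route, starting position and $\eta$, take the lift that shifts by $\eta$ in every layer. A competing directed path has shifts that sum to exactly $L\eta$. The lift uniquely minimizes both the old cost and the extra cost, so it is uniquely cheapest.

There are $T=(LH)^2H^2$ choices of starting position and $\eta$, and a marked link determines this choice. The marked columns thus form $T$ disjoint copies of the old ones. The unmarked links number at most $H\cdot2H(LH)^2=2T$. Hence
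\[
r\le T(\rho n+2)\le 3\rho\, nT .
\]
The $nT$ lifted routes inherit the witness property. No all-ones submatrix contains two witness entries, so $\min\{r_+,s\}\ge nT\ge2^\ell r/6$. Also $\log r\le\log(nT)=O(2^\ell)$ and $D\le2L$.

Finally, add a large constant to the cost of every marked link, add half of it to every unmarked half-link, and forget the directions. All weights become positive. If the constant is large enough, any path from the first layer to the last that takes a backward step is heavier than all forward paths. The routes are then unique shortest paths in the undirected network.

\section{Proof of Theorem~\ref{thm:approx}.}
\label{app:approx}

Let the measurements be $Mx$, let $\Sigma=\operatorname{diag}(v_e)$, and let $\Pi$ be the orthogonal projection onto the row space of $M\Sigma^{1/2}$. With $g_p=\Sigma^{1/2}\mathbf 1_p$, we have $\mspe(p)=\norm{(I-\Pi)g_p}^2$ and $\sum_{e,f}\Pi_{ef}^2\le k$. Put
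\[
\gamma=\eps/8,\qquad \tau=\frac{\gamma^4}{100\ln(2k/\gamma)},
\qquad\text{so that}\qquad 8\tau\ln(1+k/\tau)\le\gamma^4 .
\]

\subsection{A Fractional Cover}

Give a segment $\sigma$ with first link $e$ and last link $f$ the mass $\pi(\sigma)=\Pi_{ef}^2$. By consistency, the total mass is at most $k$. The \emph{depth} of a link $e$ on a route $p$ is the total mass of the segments of $p$ that contain $e$. Let $U_p$ be the set of links of $p$ with depth below $\tau$. We claim that
\begin{equation}
\label{eq:shallow}
v(U_p)\le\mspe(p)+3\gamma v(p).
\end{equation}

Assume $V=v(U_p)>0$. Number the links of $U_p$ in route order, and put $V_{ij}=v_i+\dots+v_j$ and $u=\Sigma^{1/2}\mathbf 1_{U_p}$. The depth condition gives
\[
\sum_{i\le j}\Pi_{ij}^2V_{ij}=\sum_l v_l\sum_{i\le l\le j}\Pi_{ij}^2\le\tau V .
\]
Comparison with an integral gives $\sum_{j\ge i}v_j/(V_{ij}+\tau V/k)\le\ln(1+k/\tau)$ for each $i$. By the Cauchy--Schwarz inequality,
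\begin{align*}
\norm{\Pi u}^2&\le2\sum_{i\le j}|\Pi_{ij}|\sqrt{v_iv_j}
\le2\Bigl[\sum_{i\le j}\Pi_{ij}^2\Bigl(V_{ij}+\frac{\tau V}{k}\Bigr)\Bigr]^{1/2}
\Bigl[\sum_{i\le j}\frac{v_iv_j}{V_{ij}+\tau V/k}\Bigr]^{1/2}\\
&\le V\sqrt{8\tau\ln(1+k/\tau)}\le\gamma^2V .
\end{align*}
Therefore $V=u^Tg_p\le\gamma\sqrt{Vv(p)}+\sqrt{V\mspe(p)}$. Dividing by $\sqrt V$, squaring, and using $\mspe(p)\le v(p)$ proves \eqref{eq:shallow}.

\subsection{A Common Parsing}

Give each link $e$ an independent exponential clock of rate $v_e$. The \emph{children} of a segment with more than one link are its earliest link and the nonempty parts before and after that link. Repeating this gives a tree, whose nodes we call the \emph{parts} of the segment. The segment itself and its single links are among its parts.

For a segment $\sigma$, let $A$ and $B$ be its shortest prefix and shortest suffix with variance at least $\gamma v(\sigma)$. Call a link of $\sigma$ \emph{early} if its clock is at most the minimum over $A$, or at most the minimum over $B$. The \emph{pieces} of $\sigma$ are its early links and the nonempty runs between consecutive early links. They have three properties.
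\begin{itemize}
\item They are disjoint and miss a variance of at most $2\gamma v(\sigma)$, since both $A$ and $B$ contain an early link.
\item Their expected number is at most $4/\gamma$, since $e$ is early with probability at most $v_e/v(A)+v_e/v(B)$.
\item They are parts of every route containing $\sigma$. Indeed, a run is flanked by two links earlier than all of its own. A part that strictly contains the run contains one of these, so it is split outside the run, and one of its children still contains the run.
\end{itemize}
Let $\pi'(\kappa)$ be the total mass of the segments that have $\kappa$ as a piece. Fix distinct clocks for which $\sum_\kappa\pi'(\kappa)\le4k/\gamma$. For $e\in\sigma$, let $d_\sigma(e)$ be the sum of $\pi'$ over the parts of $\sigma$ that contain $e$, and define
\[
\phi(\sigma)=\frac1{v(\sigma)}\sum_{e\in\sigma}v_e\max\{0,\,1-d_\sigma(e)/\tau\}.
\]
We claim that every route satisfies
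\begin{equation}
\label{eq:phi}
\phi(p)\,v(p)\le v(U_p)+4\gamma v(p).
\end{equation}

Choose masses $0\le\tilde\pi\le\pi$ on the segments of $p$, of least total, that keep the depth at least $\tau$ outside $U_p$. By minimality, each segment of positive mass contains a link of $\tilde\pi$-depth exactly $\tau$. If it contains $e$, it contains the nearest such link at or before $e$, or the nearest at or after $e$. So the $\tilde\pi$-depth is at most $2\tau$ everywhere, and $\sum_\sigma\tilde\pi(\sigma)v(\sigma)\le2\tau v(p)$.

Let $f(e)$ be the $\tilde\pi$-mass of the segments that contain $e$ but have no piece containing $e$. Then $\sum_ev_ef(e)\le4\gamma\tau v(p)$. Outside $U_p$ we have $d_p(e)\ge\tau-f(e)$, and \eqref{eq:phi} follows.

\subsection{Rounding}

Put $\delta(\sigma)=\pi'(\sigma)/(\gamma\tau)$. A bar will denote the variance-weighted average over the children of $\sigma$, taken to be $1$ when $\sigma$ is a single link. Note that $\phi(\sigma)\ge\bar\phi-\gamma\delta(\sigma)$.

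Process the segments in order of their number of links, and assign each a \emph{slack} $\theta(\sigma)\in(0,1]$ as follows. With probability $\min\{1,2\delta(\sigma)/\bar\theta\}$, put $\sigma$ in $\calS$ and set $\theta(\sigma)=1$. Otherwise set $\theta(\sigma)=\bar\theta-\delta(\sigma)$, which is then positive.

By induction, $\sigma$ contains disjoint members of $\calS$ that leave uncovered at most a fraction $\phi(\sigma)+\gamma(1-\theta(\sigma))$ of its variance. This is clear if $\sigma\in\calS$. Otherwise the covers of the children leave at most
\[
\bar\phi+\gamma(1-\bar\theta)\le\phi(\sigma)+\gamma(1-\theta(\sigma)).
\]
By \eqref{eq:shallow} and \eqref{eq:phi}, every outcome therefore leaves a variance of at most $\mspe(p)+8\gamma v(p)$ on every route $p$.

It remains to bound $|\calS|$. We show by induction that $E[1/\theta(\sigma)]\le2$. Put $Y=1/\bar\theta\ge1$ and $\delta=\delta(\sigma)$. Convexity and the induction hypothesis give $E[Y]\le2$. If $\delta>1/2$, then $\theta(\sigma)=1$ always. If $\delta\le1/2$ and $2\delta Y<1$, then
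\[
E[1/\theta(\sigma)\mid Y]=2\delta Y+\frac{(1-2\delta Y)Y}{1-\delta Y}
\le Y+\delta Y(2-Y)\le2+(1-2\delta)(Y-2).
\]
The final bound also holds when $\delta\le1/2$ and $2\delta Y\ge1$, since the left side is then $1$ and $Y\ge1$. Taking expectations completes the induction.

Each segment is thus selected with probability at most $2\delta E[Y]\le4\delta$, and
\[
E|\calS|\le\frac{16k}{\gamma^2\tau}=1600\,\gamma^{-6}\,k\ln(2k/\gamma).
\]
Some outcome meets this bound, which proves the theorem.

\end{document}
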